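# How Weak a Predictor Can Be Found? Greedy Model Selection for Misspecified Logistic Regression with Finite Variances

Claude

*Autonomous unpublished manuscript*

**Abstract** Mielniczuk and Teisseyre proved that, for a fixed distribution of $p$ predictors with finite variances, a two-step greedy procedure consistently selects the support $t^*$ of the Kullback-Leibler projection on the logistic model. We extend their theorem to high dimensions without assuming higher moments. We reweight the likelihood and add a stagewise screening step. The resulting polynomial-time procedure returns $t^*$ with probability at least $1-\delta$ once $n\beta_{\min}^2\ge C(s+\log(p/\delta)+n_0)$. Here $s=|t^*|$, $\beta_{\min}$ is the smallest absolute value of a nonzero slope of the projection, and $n_0$ is the number of arbitrarily corrupted observations. Thus sparsity is added to $\log p$ instead of multiplying it. We show that this condition is necessary for every selector, apart from a factor $\log s$ in its first term. In particular, without a sparsity restriction, the weakest recoverable coefficients have order $n^{-1/4}+\sqrt{\log p/n}$, up to a logarithm in the first term.

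**Keywords** Misspecification · Variable selection · Logistic regression · Heavy tails

## 1 Introduction

Let $y\in\{0,1\}$ and $\mathbf x=(1,x_1,\dots,x_p)'$ have joint distribution $P$. No form is imposed on $P(y=1|\mathbf x)$, so binary models $q(\mathbf x'\boldsymbol\beta)$ with an unknown response function are included. Fitting logistic regression amounts to estimating the minimizer $\boldsymbol\beta^*$ of

$$R(\boldsymbol\gamma)=E\,\ell(y,\mathbf x'\boldsymbol\gamma),\qquad \ell(y,z)=\log(1+e^z)-yz .$$

Up to an additive constant, $R$ is the averaged Kullback-Leibler distance from the true model. Our target is

$$t^*=\{0\}\cup\{j\ge1:\beta_j^*\ne0\}.$$

We write $s=|t^*|$ and $\beta_{\min}=\min_{j\in t^*\setminus\{0\}}|\beta_j^*|$, with $\beta_{\min}=1$ if $t^*=\{0\}$.

Mielniczuk and Teisseyre [15] rank the predictors by deviances and minimize the Generalized Information Criterion (GIC) along this ranking. Their Theorem 1 shows that this finds $t^*$ with probability tending to 1 when $P$ is fixed and the predictors have finite variances. They leave the case of large $p$ open.

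The closest later result on $t^*$ is that of Kubkowski and Mielniczuk [7], who combine the Lasso with GIC. They allow $p>n$, but assume subgaussian predictors and $n\beta_{\min}^2\gg s^2\log p$. For correctly specified models with light tails, Loh and Wainwright [11] need only $n\beta_{\min}^2\gtrsim\log p$, provided $n\gtrsim s^3\log p$.

Heavy tails have been studied mainly for estimation. Under fourth moment conditions, Liu et al. [10] obtain squared Euclidean error of order $s\log p/n$. Merad and Gaïffas [14] obtain $s(\log(p/\delta)+n_0)/n$ with confidence $1-\delta$ in the presence of $n_0$ outliers. Zhou et al. [19] show that second moments suffice for a median-of-means gradient method in the sparse logistic model. Thresholding an estimator with the error bound of [14] recovers the support when

$$n\beta_{\min}^2\gtrsim s\,(\log(p/\delta)+n_0).\tag{1}$$

We have two aims. The first is to prove that, with second moments only and under arbitrary misspecification, a greedy GIC procedure recovers $t^*$ when

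$$n\beta_{\min}^2\gtrsim s+\log(p/\delta)+n_0.\tag{2}$$

The main observation is that, with high probability, a suitable forward search follows one of $2^{O(s)}$ paths determined by $P$. A union bound over all models of size $s$, which costs $s\log p$, is then unnecessary.

The second aim is to show that (2), with $s/\log s$ in place of $s$, is necessary for any method. Hence the familiar condition $n\beta_{\min}^2\gtrsim\log p$ does not suffice in this setting. To our knowledge both results are new. We do not close the gap of $\log s$ between them.

Several tools come from earlier work. Filtering predictors before a robust fit is used by Pensia et al. [16]. Our analysis of the weights uses truncation as in [12], Gaussian rounding as in [4], a minimax argument as in [5], and the small-ball method [13]. The screening step is related to stagewise matching pursuit [6] and to the analysis of forward selection in [18]. Counting the possible histories of an algorithm is a device from adaptive data analysis [1]. The lower bound uses moment matching [3, 9].

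Section 2 gives the assumptions and defines weighted deviances. Section 3 introduces the procedure and proves its consistency. Section 4 discusses the necessity of (2). The remaining proofs are in the Appendix.

## 2 Preliminaries

Let $(\mathbf X_i,Y_i)$, $i\le n$, be independent with law $P$. The observed data $(\mathbf x_i,y_i)$ agree with them except at no more than $n_0$ indices. These indices and the substituted values may depend on the whole sample. The case $n_0=0$ is ordinary sampling.

For some $K\ge1$ we assume:

- (A1) $E(\mathbf v'\mathbf x)^2\le K^2$ for all unit vectors $\mathbf v$.
- (A2) $P(|\mathbf v'\mathbf x|\ge1/K)\ge1/K$ for all unit vectors $\mathbf v$.
- (A3) $\boldsymbol\beta^*$ exists and $\|\boldsymbol\beta^*\|\le K$.

The letters $c,C$ denote positive constants that depend only on $K$. They may change from line to line unless they carry a subscript.

**Remark 1** A fixed $P$ satisfying the assumptions of [15] satisfies (A1)–(A3) for some $K$. Only (A2) needs checking. The Hessian of $R$ at $\boldsymbol\beta^*$ is assumed there to be positive definite, so the continuous function $\mathbf v\mapsto E\min(|\mathbf v'\mathbf x|,1)$ has a positive minimum $2\alpha$ on the unit sphere. This gives $P(|\mathbf v'\mathbf x|\ge\alpha)\ge\alpha$. For growing $p$, (A1) bounds the largest eigenvalue of $E\mathbf x\mathbf x'$, which the coordinatewise subgaussian condition of [7] does not.

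A model is a subset of $f=\{0,\dots,p\}$ containing $0$. For a model $m$, let $\mathbb R^m$ be the space of vectors supported on $m$, and let $\boldsymbol\beta_m^*$ minimize $R$ over $\mathbb R^m$. Put $\mathbf g(m)=\nabla R(\boldsymbol\beta_m^*)$. This vector vanishes on $m$, and $\boldsymbol\beta_m^*=\boldsymbol\beta^*$ when $m\supseteq t^*$. The restriction of a vector $\mathbf v$ to a set $A$ is written $\mathbf v|_A$.

**Lemma 1** *Assume (A1)–(A3). Each $\boldsymbol\beta_m^*$ exists, is unique, and has norm at most $C$. The gradient of $R$ is $K^2$-Lipschitz. There is $\kappa=\kappa(K)\in(0,1/2]$ such that for all models $m,\tilde m$,*

$$R(\boldsymbol\beta_{\tilde m}^*)-R(\boldsymbol\beta_m^*)-\mathbf g(m)'(\boldsymbol\beta_{\tilde m}^*-\boldsymbol\beta_m^*)\ge\kappa\|\boldsymbol\beta_{\tilde m}^*-\boldsymbol\beta_m^*\|^2.\tag{3}$$

*Moreover, for $j\notin m$,*

$$c|g_j(m)|\le|(\boldsymbol\beta_{m\cup\{j\}}^*)_j|\le C|g_j(m)|.\tag{4}$$

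Fix a trimming level $u$ and let $W=\{\mathbf w\in[0,1]^n:\sum_i(1-w_i)\le u\}$. For each model $m$ choose

$$\mathbf w^m\in\arg\min_{\mathbf w\in W}\lambda_{\max}\Big(\sum_iw_i\,(\mathbf x_i|_m)(\mathbf x_i|_m)'\Big).\tag{5}$$

This is a semidefinite program. Define the weighted log-likelihood and, for $\tilde m\subseteq m$, the weighted deviance by

$$l_m(\boldsymbol\gamma)=-\sum_iw_i^m\ell(y_i,\mathbf x_i'\boldsymbol\gamma),\qquad D(\tilde m,m)=2\Big[\sup_{\mathbb R^m}l_m-\sup_{\mathbb R^{\tilde m}}l_m\Big].$$

Both fits use the weights of the larger model, so $D\ge0$.

**Lemma 2** *Assume (A1)–(A3). There are $c_0,c_1>0$ with the following property. Let $m$ be a fixed model with $|m|\le c_0u$, and let $2n_0\le u\le c_1n$. There is an event $\Omega_m$, determined by the uncorrupted sample and of probability at least $1-3e^{-c_0u}$, on which every model $\tilde m\subseteq m$ satisfies*

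$$cnr^2-Cu\le D(\tilde m,m)\le Cnr^2+Cu,\qquad r=\big\|\boldsymbol\beta_m^*|_{m\setminus\tilde m}\big\|.\tag{6}$$

## 3 Consistency of the Screened Greedy GIC Procedure

Besides $u$, the procedure uses a penalty $a\ge1$ and a rate $\eta\in(0,1]$. Put

$$T_k=\max\{a,\;n(1+\eta)^{-k}\},\qquad k=0,1,\dots$$

**Step 0.** Starting from $m_0=\{0\}$, let

$$m_{k+1}=m_k\cup\{j\notin m_k:\ D(m_k,m_k\cup\{j\})>T_k\}.\tag{7}$$

Stop at the first $k$ with $T_k=a$ and $m_{k+1}=m_k$. Call this model $\hat m$.

**Step 1.** List the elements $j_1,j_2,\dots$ of $\hat m\setminus\{0\}$ in decreasing order of $D(\hat m\setminus\{j\},\hat m)$.

**Step 2.** Let $\hat t$ minimize

$$GIC(m)=-2\sup_{\mathbb R^m}l_{\hat m}+a|m|$$

over the models $\{0\},\{0,j_1\},\{0,j_1,j_2\},\dots,\hat m$.

With $u=0$ and $\hat m=f$, Steps 1 and 2 are the procedure of [15].

Step 0 has $O(\eta^{-1}\log n+p)$ rounds, each with $O(p)$ convex programs. The proofs are unaffected if (5) is solved within a factor 2, and if the suprema are restricted to $\|\boldsymbol\gamma\|\le n$ and computed within an additive error 1. The running time is therefore polynomial in the size of the data and in $1/\eta$.

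Our main result is the following.

**Theorem 1** *Assume (A1)–(A3). There are $c,C>0$, depending only on $K$, such that if*

$$\eta\le c,\qquad u\ge C(s/\eta+\log p+n_0),\qquad a\ge Cu,\qquad n\beta_{\min}^2\ge Ca,$$

*then $P(\hat t=t^*)\ge1-e^{-cu}$.*

Taking $\eta$ constant, and $u$ and $a$ proportional to $s+\log(p/\delta)+n_0$, gives (2). In the asymptotic form below, $K$ need not be known.

**Corollary 1** *Let $P$, $p$ and $n_0$ depend on $n$, with (A1)–(A3) holding for a fixed $K$. Let $\omega_n\to\infty$, $\eta=1/\omega_n$, $a=a_n$ and $u=a_n/\omega_n$. Suppose that $a_n=o(n\beta_{\min}^2)$. Then $P(\hat t=t^*)\to1$ in each of the following cases:*

*(i) $a_n\ge\omega_n^3(s+\log p+n_0)$ for large $n$;*

*(ii) $a_n=\omega_n^2(\sqrt n+\log p+n_0)$, with no assumption on $s$.*

*Proof* Case (i) is immediate. In case (ii), (A3) gives $s\le1+K^2/\beta_{\min}^2=1+o(\sqrt n/\omega_n^2)$. Hence $s/\eta=o(u)$, and Theorem 1 applies. ∎

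For fixed $P$ and $n_0=0$, take $\omega_n=a_n^{1/4}$ in (i). By Remark 1, $\hat t$ is then consistent for every distribution and every penalty covered by Theorem 1 of [15].

The proof of Theorem 1 rests on a deterministic lemma. Put $\lambda_k=\sqrt{T_k/n}$ and fix constants $0<c_2\le C_2$. Call an infinite sequence of models *admissible* if $m_0=\{0\}$ and, for all $k$,

$$m_k\cup A_k\subseteq m_{k+1}\subseteq m_k\cup B_k,\tag{8}$$

where

$$A_k=\{j:|g_j(m_k)|\ge C_2\lambda_k\},\qquad B_k=\{j:|g_j(m_k)|\ge c_2\lambda_k\}.$$

Admissibility does not depend on the sample.

**Lemma 3** *Assume (A1)–(A3), $\eta\le\kappa/(2K^2)$ and $n\beta_{\min}^2\ge Ca$. There is an integer $N\le Cs/\eta$ such that every admissible sequence satisfies $\sum_k|B_k|\le N$ and $m_k\supseteq t^*$ for large $k$. There are at most $2^N$ admissible sequences.*

*Proof (Theorem 1)* Since $\beta_{\min}\le K$, the hypotheses give $2n_0\le u\le c_1n$. Whenever (6) holds for $m\cup\{j\}$, it combines with (4) to give

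$$cng_j(m)^2-Cu\le D(m,m\cup\{j\})\le Cng_j(m)^2+Cu.$$

We may assume that the term $Cu$ here is at most $a/2\le T_k/2$. Hence there are $c_2\le C_2$, depending only on $K$, such that

$$|g_j(m)|\ge C_2\lambda_k\ \Longrightarrow\ D(m,m\cup\{j\})>T_k\ \Longrightarrow\ |g_j(m)|\ge c_2\lambda_k.\tag{9}$$

We define admissibility with these constants.

Let $\mathcal F$ consist of all models occurring in admissible sequences, together with their extensions by one index. This family is not random. By Lemma 3, its members have at most $N+2\le c_0u$ elements, and

$$|\mathcal F|\le2^N(N+1)(p+1).$$

By Lemma 2, the event $\Omega=\bigcap_{m\in\mathcal F}\Omega_m$ has probability at least $1-3|\mathcal F|e^{-c_0u}\ge1-e^{-cu}$. We work on $\Omega$.

Continue the recursion (7) indefinitely. It is constant after the stopping time. Suppose that $m_0,\dots,m_k$ is the beginning of an admissible sequence. Then every $m_k\cup\{j\}$ lies in $\mathcal F$, so (9) shows that $m_{k+1}$ satisfies (8). Any such finite sequence has an admissible continuation, namely $m_{l+1}=m_l\cup A_l$. By induction, the sequence produced by Step 0 is admissible. Thus $\hat m\in\mathcal F$ and $\hat m\supseteq t^*$, so $\boldsymbol\beta_{\hat m}^*=\boldsymbol\beta^*$.

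Now apply (6) to $\hat m$. The deviance in Step 1 is at least $cn\beta_{\min}^2-Cu$ for $j\in t^*\setminus\{0\}$, and at most $Cu$ for the other $j$. The elements of $t^*$ therefore come first, and $t^*$ belongs to the nested family. Also $D(t^*,\hat m)\le Cu$, and

$$GIC(m)-GIC(t^*)=D(m,\hat m)-D(t^*,\hat m)+a(|m|-s).$$

For $m\supsetneq t^*$, this is at least $a-Cu>0$. For $m\subsetneq t^*$, it is at least $(cn\beta_{\min}^2-a)(s-|m|)-Cu>0$. Hence $\hat t=t^*$. ∎

*Proof (Lemma 3)* Write $E_k=R(\boldsymbol\beta_{m_k}^*)-R(\boldsymbol\beta^*)$, $\mathbf g=\mathbf g(m_k)$ and $\boldsymbol\Delta=\boldsymbol\beta_{m_k}^*-\boldsymbol\beta^*$. Consider gradient steps from $\boldsymbol\beta_{m_k}^*$ with step size $K^{-2}$, one in all coordinates and one in the coordinates of $A_k$. They give

$$\|\mathbf g\|^2\le2K^2E_k,\qquad E_{k+1}\le E_k-\frac{\|\mathbf g|_{A_k}\|^2}{2K^2}.\tag{10}$$

In particular $|B_k|\le Ce_k$, where $e_k=E_k/\lambda_k^2$. We shall bound $\sum_ke_k$.

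Put $C_3=2C_2/\kappa$ and

$$S_k=\sum_{j\ge1:\ |\beta_j^*|\le C_3\lambda_k}|\beta_j^*|/\lambda_k .$$

Apply (3) with $\tilde m=f$. Since $\mathbf g$ vanishes on $m_k$ and $\Delta_j=-\beta_j^*$ off $m_k$,

$$E_k+\kappa\|\boldsymbol\Delta\|^2\le\mathbf g'\boldsymbol\Delta\le\|\mathbf g|_{A_k}\|\,\|\boldsymbol\Delta\|+C_2\lambda_k\sum_{j\notin m_k}|\beta_j^*|.$$

The first term on the right is at most $\|\mathbf g|_{A_k}\|^2/(2\kappa)+\kappa\|\boldsymbol\Delta\|^2/2$. In the second, the indices with $|\beta_j^*|>C_3\lambda_k$ contribute at most $\kappa\|\boldsymbol\Delta\|^2/2$, and the others at most $C_2\lambda_k^2S_k$. Therefore

$$\|\mathbf g|_{A_k}\|^2\ge2\kappa(E_k-C_2\lambda_k^2S_k).$$

Insert this in (10) and use $\lambda_k^2/\lambda_{k+1}^2\le1+\eta$. We obtain

$$e_{k+1}\le\Big(1-\frac{\kappa}{2K^2}\Big)e_k+CS_k.\tag{11}$$

If $T_k=a$, then $C_3\lambda_k<\beta_{\min}$ and $S_k=0$. Otherwise $\lambda_k=(1+\eta)^{-k/2}$. The contributions of a given $j$ to $\sum_kS_k$ thus form a geometric progression with largest term at most $C_3$. Hence

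$$\sum_kS_k\le\frac{C_3s}{1-(1+\eta)^{-1/2}}\le Cs/\eta.$$

Since $e_0\le R(\mathbf 0)=\log2$, summing (11) gives $\sum_ke_k\le Cs/\eta$. This bounds $\sum_k|B_k|$ and shows that $E_k\to0$. If $m_k\not\supseteq t^*$, then (3) with $m=f$ gives $E_k\ge\kappa\beta_{\min}^2$. So $m_k\supseteq t^*$ for large $k$.

Finally, describe an admissible sequence by going through $B_0,B_1,\dots$, each in increasing order, and answering whether the current index is added. Each question is determined by the earlier answers, and at most $N$ questions are asked. A binary tree of depth at most $N$ has at most $2^N$ leaves. ∎

**Remark 2** Without weights, GIC cannot use penalties as small as those in Theorem 1. Let $p=n^5$, and let $x_1$ have Student's distribution with 3 degrees of freedom. For $j\ge2$ let $x_j=Z_j+n^2\xi_j$, where $Z_j\sim N(0,1)$ and $\xi_j$ equals $\pm1$ with probability $n^{-4}/2$ each and $0$ otherwise. Take $x_1$, the $Z_j$ and the $\xi_j$ independent. Let $P(y=1|\mathbf x)$ be a fixed strictly increasing function of $x_1$ with values in $[0.1,0.9]$. Then (A1)–(A3) hold with a fixed $K$, $t^*=\{0,1\}$ and $\beta_1^*>0$. Theorem 1 applies with $a$ of order $\log n$.

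The ordinary fit of $t^*$ is consistent, and $P(x_1>Cn^{1/4})$ has order $n^{-3/4}$. So, with probability tending to 1, some observation $i$ has $y_i=0$ and fitted linear predictor above $2n^{1/4}$, and some $j$ has $\xi_{ij}=1$. Take the first such $i$ and $j$, and give variable $j$ the coefficient $-n^{1/4}/x_{ij}$. This lowers the $i$th loss by at least $n^{1/4}/2$, and changes the sum of the other losses by $O_P(n^{-3/4})$. Thus ordinary GIC with any penalty $o(n^{1/4})$, including BIC and extended BIC, prefers $t^*\cup\{j\}$ to $t^*$.

## 4 Interplay Between Sparsity and Signal Strength

We now ask which terms of (2) are needed. Let $\mathcal P(p,s,b)$ be the class of laws that satisfy (A1)–(A3) with $K=10$ and have $|t^*|\le s$ and $\beta_{\min}\ge b$. By (A3), $(|t^*|-1)b^2\le100$ on this class, so the relevant range is $sb^2=O(1)$.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $2\le s\le p$, $sb^2\le c$ and $0<\delta\le1/8$. Suppose that some selector returns $t^*$ with probability at least $1-\delta$, for every $P\in\mathcal P(p,s,b)$ and every corruption of at most $n_0$ observations. Then*

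$$nb^2\ge c\Big(\frac{s}{\log s}+\log\frac p\delta+n_0\Big).$$

The proof is in Sect. A.3. The first term is present even when $n_0=0$. It arises because rare, large observations can make one coefficient depend on the accumulated uncertainty in all the others. The laws used for this term have the form $P(y=1|\mathbf x)=q(\mathbf x'\boldsymbol\beta)$, but $q$ is not monotone. We make no claim about the smaller class with monotone $q$.

Theorems 1 and 2 determine the sample complexity up to constants when $s\lesssim\log(p/\delta)+n_0$, and within a factor $\log s$ otherwise. They also show that the exponent of $n$ in Corollary 1(ii) cannot be improved.

**Corollary 2** *Let $p\ge n\ge2$ and $b\le c$. If some selector errs with probability at most $1/8$ on $\mathcal P(p,p+1,b)$, then*

$$b\ge c\big((n\log n)^{-1/4}+\sqrt{\log p/n}\big).$$

*Proof* Theorem 2 with $s=2$ gives the second term, and its proof gives $nb^2\ge5$. Next apply it with $s=\lfloor c/b^2\rfloor\le n$. This yields $nb^4\log n\ge c$. ∎

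## Appendix A: Remaining Proofs

Put $\sigma(z)=1/(1+e^{-z})$ and $h(r)=\min(r,r^2)$. The remainder

$$G(z,t)=\ell(y,z+t)-\ell(y,z)-(\sigma(z)-y)t$$

does not depend on $y$, and

$$\tfrac12\sigma'(|z|+1)\,h(|t|)\le G(z,t)\le t^2/8.\tag{12}$$

Taylor's formula gives the upper bound, and the lower bound for $|t|\le1$. Convexity in $t$ extends the lower bound to $|t|>1$.

### A.1 Proof of Lemma 1

By (A1), $\nabla^2R\preceq K^2I/4$. Let $\|\boldsymbol\gamma\|\le\rho$. By (A2) and Chebyshev's inequality, with probability at least $1/(2K)$ we have both $|\mathbf x'\boldsymbol\gamma|\le2K^2\rho$ and $|\mathbf x'\boldsymbol\Delta|\ge\|\boldsymbol\Delta\|/K$. Thus (12) gives

$$R(\boldsymbol\gamma+\boldsymbol\Delta)-R(\boldsymbol\gamma)-\nabla R(\boldsymbol\gamma)'\boldsymbol\Delta\ge c(K,\rho)\,h(\|\boldsymbol\Delta\|).\tag{13}$$

So $R$ is strictly convex, and the choice $\boldsymbol\gamma=\boldsymbol\beta^*$ shows that it is coercive. Hence $\boldsymbol\beta_m^*$ exists and is unique. Moreover $c\,h(\|\boldsymbol\beta_m^*-\boldsymbol\beta^*\|)\le R(\mathbf 0)=\log2$, so $\|\boldsymbol\beta_m^*\|\le C$. Now (3) follows from (13).

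Let $\boldsymbol\Delta=\boldsymbol\beta_{m\cup\{j\}}^*-\boldsymbol\beta_m^*$. By (3), $\kappa\|\boldsymbol\Delta\|^2\le|g_j(m)\Delta_j|$, so $|\Delta_j|\le|g_j(m)|/\kappa$. Since $g_j(m\cup\{j\})=0$, we also have

$$g_j(m)^2\le K^4\|\boldsymbol\Delta\|^2\le K^4|g_j(m)\Delta_j|/\kappa.$$

This proves (4). ∎

### A.2 Proof of Lemma 2

All vectors are restricted to $m$, and $\mathbf v$ ranges over unit vectors. Put $q=c_0u$ and $\tau=\sqrt{n/q}$. We choose $c_0$ first and then take $c_1$ small enough.

*Empirical processes.* Let $\chi$ be $\Lambda$-Lipschitz with $\chi(0)=0$ and $|\chi|\le B$. Let $\varepsilon_i=\varepsilon(\mathbf X_i,Y_i)\in[-1,1]$, and put

$$V=\sup_{\mathbf v}\Big|\frac1n\sum_i\varepsilon_i\chi(\mathbf v'\mathbf X_i)-E\varepsilon_1\chi(\mathbf v'\mathbf X_1)\Big|.$$

Symmetrization and the contraction inequality [8, Theorem 4.12] give $EV\le4\Lambda K\sqrt{|m|/n}$. For summands bounded by $B$ with variances at most $\Lambda^2K^2$, Bousquet's inequality [2] gives $V\le2EV+C(\Lambda K\sqrt{q/n}+Bq/n)$ with probability at least $1-e^{-q}$. Since $|m|\le q$, this means $V\le C(\Lambda/\tau+B/\tau^2)$.

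We apply this to three functions:

$$\chi_1(t)=\min(t^2,\tau^2),\quad\chi_2(t)=\max(-\tau,\min(t,\tau)),\quad\chi_3(t)=\min(1,(2K|t|-1)_+).$$

For $\chi_1$ and $\chi_3$ the multiplier is 1. For $\chi_2$ it is $\varepsilon_i=\sigma(\mathbf X_i'\boldsymbol\beta_m^*)-Y_i$, which is the meaning of $\varepsilon_i$ from now on. Since $E\varepsilon_1\mathbf v'\mathbf X_1=0$ and $|t-\chi_2(t)|\le t^2/\tau$, we have $|E\varepsilon_1\chi_2(\mathbf v'\mathbf X_1)|\le K^2/\tau$. Also $E\chi_3(\mathbf v'\mathbf X_1)\ge1/K$.

We obtain an event $\Omega_m$ of probability at least $1-3e^{-q}$ on which, for all $\mathbf v$,

$$\sum_i\chi_1(\mathbf v'\mathbf X_i)\le C_1n,\qquad\Big|\sum_i\varepsilon_i\chi_2(\mathbf v'\mathbf X_i)\Big|\le\frac{Cn}\tau,\qquad\#\Big\{i:|\mathbf v'\mathbf X_i|\ge\frac1{2K}\Big\}\ge\frac n{2K}.\tag{14}$$

The constant $C_1$ does not depend on $c_0$, and we set $c_0=1/(16C_1)$. The last bound uses that $\tau$ is large when $c_1$ is small. The rest of the proof is deterministic on $\Omega_m$.

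*The weights.* Let $M\succeq0$ have trace 1, and let $\boldsymbol\xi\sim N(0,M)$. Since $P(|N(0,1)|\ge1)\ge1/4$,

$$\min(\mathbf X_i'M\mathbf X_i,\tau^2)\le4E_{\boldsymbol\xi}\chi_1(\boldsymbol\xi'\mathbf X_i)\le4E_{\boldsymbol\xi}\big[(1+\|\boldsymbol\xi\|^2)\,\chi_1(\boldsymbol\xi'\mathbf X_i/\|\boldsymbol\xi\|)\big].$$

By (14), the sum over $i$ is at most $8C_1n$. So at most $8C_1q=u/2$ indices have $\mathbf X_i'M\mathbf X_i>\tau^2$. Give weight 0 to these and to the corrupted indices, and weight 1 to the rest. This defines $\mathbf w\in W$ with $\sum_iw_i\mathbf x_i'M\mathbf x_i\le8C_1n$.

The last sum is bilinear in $(\mathbf w,M)$, and both variables range over compact convex sets. By the minimax theorem, the minimum in (5) is at most $8C_1n$. From now on $\mathbf w=\mathbf w^m$, so

$$\sum_iw_i(\mathbf v'\mathbf x_i)^2\le Cn\quad\text{for all }\mathbf v.\tag{15}$$

*The score.* Fix $\mathbf v$, and let $I$ be the set of uncorrupted $i$ with $|\mathbf v'\mathbf X_i|\le\tau$. Then $|I^c|\le u$, and

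$$-\mathbf v'\nabla l_m(\boldsymbol\beta_m^*)=\sum_i\varepsilon_i\chi_2(\mathbf v'\mathbf X_i)-\sum_i(1-w_i1_{\{i\in I\}})\varepsilon_i\chi_2(\mathbf v'\mathbf X_i)+\sum_{i\notin I}w_i(\sigma(\mathbf x_i'\boldsymbol\beta_m^*)-y_i)\mathbf v'\mathbf x_i.$$

In absolute value, the first sum is at most $Cn/\tau$ and the second at most $2u\tau$. The third is at most $C\sqrt{nu}$, by (15) and the Schwarz inequality. Hence $\|\nabla l_m(\boldsymbol\beta_m^*)\|\le C\sqrt{nu}$.

*The curvature.* By (15) and Lemma 1, for a large constant $H$ the indices with $|\mathbf x_i'\boldsymbol\beta_m^*|>H$ have total weight at most $n/(8K)$. By (14), the indices with $|\mathbf v'\mathbf x_i|\ge1/(2K)$ and $|\mathbf x_i'\boldsymbol\beta_m^*|\le H$ therefore have total weight at least

$$\frac n{2K}-n_0-u-\frac n{8K}\ge\frac n{4K}.$$

Put $F(\boldsymbol\Delta)=l_m(\boldsymbol\beta_m^*)-l_m(\boldsymbol\beta_m^*+\boldsymbol\Delta)$. From (12), (15) and the score bound,

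$$cn\,h(\|\boldsymbol\Delta\|)-C\sqrt{nu}\,\|\boldsymbol\Delta\|\le F(\boldsymbol\Delta)\le Cn\|\boldsymbol\Delta\|^2+C\sqrt{nu}\,\|\boldsymbol\Delta\|.$$

We absorb the linear terms by Young's inequality. In the lower bound for $\|\boldsymbol\Delta\|>1$ we use $u\le c_1n$ instead. This gives

$$cn\,h(\|\boldsymbol\Delta\|)-Cu\le F(\boldsymbol\Delta)\le Cn\|\boldsymbol\Delta\|^2+Cu.$$

Thus the infimum of $F$ lies in $[-Cu,0]$. The distance from $\boldsymbol\beta_m^*$ to $\mathbb R^{\tilde m}$ is $r\le C$. So the infimum of $F$ subject to $\boldsymbol\beta_m^*+\boldsymbol\Delta\in\mathbb R^{\tilde m}$ lies in $[cnr^2-Cu,\,Cnr^2+Cu]$. Subtracting gives (6). ∎

### A.3 Proof of Theorem 2

Constants in this section are absolute. We start with two distributions whose moments match.

**Lemma 4** *For each integer $L\ge1$ there are laws $\pi_0,\pi_1$ of a variable $\zeta$ with $1/2\le|\zeta|\le3L$ and $E\zeta^2\le CL$, which have equal moments up to order $2L+1$ and satisfy*

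$$E_{\pi_1}\operatorname{sign}\zeta-E_{\pi_0}\operatorname{sign}\zeta\ge1/2.$$

*Proof* For $|j|\le L$ put

$$\alpha_j=\frac{(-1)^j}{1-4j^2}\binom{2L}{L+j}\Big/\binom{2L}L.$$

Let $\nu$ be the symmetric signed measure with mass $\alpha_j$ at $2j$ and mass $-\frac12\sum_j\alpha_j$ at each of $\pm1$. It annihilates $1$ and $z$. It also annihilates $(1-z^2)Q(z)$ when $\deg Q\le2L-1$, because the integral is a multiple of a difference of order $2L$ of $Q$. So $\nu$ annihilates all polynomials of degree at most $2L+1$.

We have $\alpha_0=1$ and $\sum_{j\ne0}|\alpha_j|\le\sum_{j\ne0}(4j^2-1)^{-1}\le1$. Thus the positive and negative parts of $\nu$ have the same mass, which lies in $[1,2]$. Also $\int z^2\,d|\nu|\le CL$. After normalization both parts are symmetric laws on the integers. The first gives mass at least $1/2$ to $0$, and the second gives it none. Shifting both by $-1/2$ yields $\pi_0$ and $\pi_1$. ∎

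Write $\tilde{\mathbf x}=(x_1,\dots,x_p)'$, let $\mathbf e_j$ be the coordinate vectors, and let $Z\sim N(0,1)$. Put $\psi(z)=2\sigma(z)-1=\tanh(z/2)$, so that $0<\psi'\le1/2$. The projection is characterized by

$$E[\mathbf x(2y-1)]=E[\mathbf x\,\psi(\mathbf x'\boldsymbol\beta^*)].\tag{16}$$

If $\tilde{\mathbf x}\sim N(0,I)$, then $P(|\mathbf v'\mathbf x|\ge1/2)\ge1/2$ for all unit $\mathbf v$. This follows from symmetry if $|v_0|\ge1/2$, and from $P(|Z|\ge1/\sqrt3)\ge1/2$ otherwise. So (A2) holds with $K=10$ for any design that has a standard normal component of weight at least $1/5$.

*The terms $\log(1/\delta)$ and $\log p$.* Let $\tilde{\mathbf x}\sim N(0,I)$. Let $P_0$ and $P_j$ be the logistic models with parameters $\mathbf 0$ and $b\mathbf e_j$. By (12), the Kullback-Leibler divergence of $P_j$ from $P_0$ is at most $b^2/8$. The Bretagnolle-Huber and Fano inequalities [17, Chap. 2] give

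$$2\delta\ge\tfrac12e^{-nb^2/8},\qquad(1-\delta)\log p\le nb^2/8+\log2.$$

Hence $nb^2\ge5$ and $nb^2\ge c\log(p/\delta)$.

*The term $n_0$.* Under a law $Q$, let $y$ be a fair coin and $\tilde{\mathbf x}=(2y-1)\mathbf e_1/b$. Put $\bar P=(1-b^2)P_0+b^2Q$. Equation (16) for $\bar P$ is solved by $\theta\mathbf e_1$, where

$$(1-b^2)E[Z\psi(\theta Z)]+b\psi(\theta/b)=b.$$

For $\theta\ge0$ the left side is at most $\theta$, and at $\theta=1$ it exceeds $b$ when $b$ is small. Thus $b\le\theta\le1$, so $\bar P\in\mathcal P(p,s,b)$ and its $t^*$ is $\{0,1\}$.

A sample from $P_0$ becomes a sample from $\bar P$ after a $\mathrm{Bin}(n,b^2)$ number of replacements. If $n_0\ge2nb^2$, this is a permitted corruption with probability at least $1/2$. The selector would then return both $\{0\}$ and $\{0,1\}$ on the same data with probability at least $1/2-2\delta>0$. Hence $n_0<2nb^2$.

*The term $s/\log s$.* Since $nb^2\ge5$, we may assume that $s$ is large. Put $d=\lfloor s/2\rfloor-1$, $L=\lceil\log d\rceil$ and $\rho=10b$. By hypothesis $d\rho^2$ is small. Suppose that

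$$n\rho^2\le\epsilon d/L\tag{17}$$

for a small constant $\epsilon$. We shall construct two mixtures of laws in $\mathcal P(p,s,b)$, one with $1\notin t^*$ and one with $1\in t^*$, that cannot be distinguished.

**(a) The design.** The vectors

$$\mathbf e_1,\qquad\mathbf v_0=(2d)^{-1/2}\sum_{j=2}^{2d+1}\mathbf e_j,\qquad\mathbf v_k=(\mathbf e_{2k}-\mathbf e_{2k+1})/\sqrt2\quad(1\le k\le d)$$

are orthonormal. Consider the following mixture, in which the sign and $k\in\{1,\dots,d\}$ are uniform.

| Probability | $\tilde{\mathbf x}$ | $E(2y-1\mid\tilde{\mathbf x})$ |
|---|---|---|
| $1/5$ | $N(0,I)$ | $0$ |
| $1/5$ | $\pm\mathbf e_1$ | $\pm\mu_*$ |
| $1/5$ | $\pm\mathbf v_0$ | $\pm\mu_0$ |
| $1/5$ | $\pm\sqrt d\,\mathbf v_k$ | $\pm\mu_k$ |
| $\rho^2/5$ | $\pm(\mathbf e_1+\sqrt d\,\mathbf v_k)/\rho$ | $0$ |
| $(1-\rho^2)/5$ | $\mathbf 0$ | $0$ |

Here $E\tilde{\mathbf x}=0$ and $E\tilde{\mathbf x}\tilde{\mathbf x}'\preceq(I+I+2I)/5$. Thus $E\mathbf x\mathbf x'\preceq I$, and (A1) and (A2) hold. To write the response probability as $q(\mathbf x'\boldsymbol\beta)$, choose $\boldsymbol\beta$ taking distinct values at the atoms, and put $q=1/2$ off those values.

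**(b) Laws with $1\notin t^*$.** Let $\zeta_1,\dots,\zeta_d$ lie in the support of either law from Lemma 4, and put $\mu_k=30\rho\zeta_k$. Let $\phi=E\psi'(Z)\in(0,1/2)$, and define $z_k$ by

$$\phi z_k+\psi(z_k)+\rho\psi(z_k/\rho)=\mu_k.\tag{18}$$

The left side is odd and increasing, with derivative between $\phi$ and $3/2$. So $z_k$ has the sign of $\zeta_k$, and $10\rho\le|z_k|\le C\rho L$. Both $\mu_k$ and $z_k$ are small, because $\rho L\le CL/\sqrt d$. Put

$$r=\Big(1-\frac1d\sum_kz_k^2\Big)^{1/2},\qquad\boldsymbol\theta=r\mathbf v_0+\frac1{\sqrt d}\sum_kz_k\mathbf v_k,$$

$$\mu_0=\phi r+\psi(r),\qquad\mu_*=\frac\rho d\sum_k\psi(z_k/\rho).$$

Then $\|\boldsymbol\theta\|=1$ and $0<\mu_0<0.97$.

By Gaussian integration by parts, the normal component contributes $\phi\boldsymbol\theta/5$ to $E[\tilde{\mathbf x}\psi(\tilde{\mathbf x}'\boldsymbol\theta)]$. The components of (16) along $\mathbf v_k$, $\mathbf v_0$ and $\mathbf e_1$ are therefore exactly (18) and the definitions of $\mu_0$ and $\mu_*$. In the remaining directions both sides vanish. Hence $\boldsymbol\beta^*=\boldsymbol\theta$, with zero intercept.

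The nonzero coordinates of $\boldsymbol\theta$ are $(r\pm z_k)/\sqrt{2d}\ge1/(2\sqrt d)\ge b$. So this law, denoted $P^0_\zeta$, belongs to $\mathcal P(p,s,b)$ and has $1\notin t^*$.

**(c) Laws with $1\in t^*$.** For $\iota=0,1$, let $M_\iota$ be the mean of $\mu_*$ when the $\zeta_k$ are independent with law $\pi_\iota$. Since $\psi(10)>0.999$, Lemma 4 gives $0.49\rho\le M_1-M_0\le2\rho$.

Define $P^1_\zeta$ from $P^0_\zeta$ by subtracting $M_1-M_0$ from $\mu_*$. This adds a linear function to $R$. The new gradient at $\boldsymbol\theta$ is $\vartheta\mathbf e_1$, where $\vartheta=(M_1-M_0)/10$. Since $\vartheta$ is small, (13) shows that the new minimizer $\boldsymbol\beta^*$ exists and $\|\boldsymbol\beta^*-\boldsymbol\theta\|\le C\rho$.

The Hessian $J$ averaged over the segment between these points satisfies $0\prec J\preceq I/4$ and $J(\boldsymbol\theta-\boldsymbol\beta^*)=\vartheta\mathbf e_1$. Therefore

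$$|\beta_1^*|=\vartheta\,\mathbf e_1'J^{-1}\mathbf e_1\ge4\vartheta\ge b.$$

Coordinates $2,\dots,2d+1$ are at least $1/(2\sqrt d)-C\rho\ge b$. The later coordinates vanish, because changing the sign of such a predictor preserves the law. Thus $P^1_\zeta\in\mathcal P(p,s,b)$ and $1\in t^*$.

**(d) Comparison of the mixtures.** Let $\mathbb Q_\iota$ be the law of a sample of size $n$ from $P^\iota_\zeta$, where the $\zeta_k$ are drawn independently from $\pi_\iota$. We first replace $\mu_*$ and $\mu_0$ by constants.

In both mixtures, the parameter at $\pm\mathbf e_1$ has mean $M_0$ and standard deviation at most $\rho/\sqrt d$.

For $\mu_0$, note that $|\psi(z)-z/2|\le|z|^3$ and $\rho^2L^3\le C$. So (18) gives $z_k=\mu_k/(\phi+1/2)+O(\rho)$, and hence

$$z_k^2=\mu_k^2/(\phi+1/2)^2+O(\rho|\mu_k|).$$

The number $v=E\mu_k^2/(\phi+1/2)^2$ is the same under both priors, and

$$E\Big|\frac1d\sum_kz_k^2-v\Big|\le C\rho^2\big(\sqrt L+L^2/\sqrt d\big)\le C\rho^2\sqrt L.$$

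Let $\bar\mu_0$ be the value of $\mu_0$ at $r=\sqrt{1-v}$. Then $E|\mu_0-\bar\mu_0|\le C\rho^2\sqrt L$.

Let $\bar{\mathbb Q}_\iota$ be the mixture in which the parameters at $\pm\mathbf e_1$ and $\pm\mathbf v_0$ are replaced by $M_0$ and $\bar\mu_0$. All these parameters are bounded away from $\pm1$. Pinsker's inequality, applied for each $\zeta$, and (17) give

$$TV(\mathbb Q_\iota,\bar{\mathbb Q}_\iota)\le C\sqrt n\big(\rho/\sqrt d+\rho^2\sqrt L\big)\le C\rho\sqrt{nL/d}\le C\sqrt\epsilon.\tag{19}$$

It remains to compare $\bar{\mathbb Q}_0$ and $\bar{\mathbb Q}_1$. The predictors have the same law under both. Given the predictors, the groups of responses at $\pm\sqrt d\,\mathbf v_k$, $k\le d$, are independent of one another and of the remaining responses. The remaining responses have the same law under both mixtures.

Suppose that group $k$ has $N_k$ observations. Let $\xi_i$ be $2y_i-1$ multiplied by the sign of the atom. With respect to the uniform law on $\{-1,1\}^{N_k}$, these variables have density

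$$E\prod_i(1+\mu_k\xi_i)=\sum_S E\big[\mu_k^{|S|}\big]\prod_{i\in S}\xi_i.$$

The products are orthonormal, and the moments agree up to order $2L+1$. So the total variation distance $V_k$ for this group satisfies

$$V_k^2\le\sum_{l\ge2L+2}\binom{N_k}l(90\rho L)^{2l}.$$

Since $E\binom{N_k}l\le(n/d)^l/l!\le(en/(dl))^l$, condition (17) gives $EV_k^2\le\sum_{l\ge2L+2}(C\epsilon)^l$. For small $\epsilon$, as $L\ge\log d$,

$$TV(\bar{\mathbb Q}_0,\bar{\mathbb Q}_1)\le\sum_kEV_k\le2d(C\epsilon)^{L+1}\le C\epsilon.$$

Together with (19), this gives $TV(\mathbb Q_0,\mathbb Q_1)<1/2$ for small $\epsilon$. But checking whether the selector includes index 1 distinguishes the mixtures with both errors at most $1/8$, which requires $TV(\mathbb Q_0,\mathbb Q_1)\ge3/4$. So (17) fails, and $nb^2\ge cs/\log s$.

Averaging the three lower bounds proves the theorem. ∎
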